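# Exponential Lower Bounds for Lifelong Learning with Frozen ReLU Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic strategy for lifelong learning stores the features learned on past tasks, fits each new task as a linear combination of them, and learns fresh features only when this fails. Cao, Liu and Vempala proved that if the tasks share $k$ linear features, then $\tilde O(k)$ such updates suffice for error $\epsilon$. They stated the same bound for nonlinear features. We show that for ReLU features the worst-case number of updates is instead $(1/\epsilon)^{\Theta(k)}$, once $\epsilon$ is polynomially small in $k$. The lower bound holds for Gaussian inputs, independent random tasks and unrestricted output weights. The tasks are intersections of halfspaces, and the features may come from any proper learner, however accurate. For constant $\epsilon$ we prove a lower bound of $k^{(1/\epsilon)^{\Omega(1)}}$. Finally, no ReLU learner that sees one task at a time restores a logarithmic dependence on $1/\epsilon$: eight shared neurons already force $\tilde\Omega(\epsilon^{-1/2})$ updates.

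## 1 Introduction

A lifelong learner meets a long sequence of related tasks and tries to make later tasks cheaper by reusing what it learned earlier. One way to do this without forgetting is to freeze every learned feature and enlarge the network only when the frozen features cannot express the new task. The approach pays off if enlargements are rare.

For linear features they are rare. Balcan, Blum and Vempala [BBV15] proved this for halfspaces whose normals lie in a common $k$-dimensional subspace. Cao, Liu and Vempala [CLV22] improved the sample complexity, using $O(k\log(\log(k)/\epsilon))$ enlargements. Their Theorem 3 asserts the same count when the shared features are nonlinear, for example ReLU neurons, under an assumption that Gaussian inputs satisfy.

The nonlinear case has an additional difficulty. The labels of a halfspace determine its normal, whereas the labels of a ReLU network need not determine its neurons. A learner can therefore solve a task perfectly with features that are not the shared ones. One might hope that sufficiently many such features still span something useful. This leads to three questions.

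> - How many enlargements are needed when the tasks share $k$ ReLU features?
> - Does it help if the tasks are random, or if each one is learned very accurately?
> - Can a better single-task learner recover the guarantee of the linear case?

We determine the answer to the first, for small $\epsilon$, up to the constant in the exponent. The answers to the other two are negative. In particular, the nonlinear part of [CLV22, Theorem 3] does not hold as stated. Its linear part is unaffected.

### 1.1 Problem Settings

Let $\sigma(s)=\max(s,0)$. A *neuron* is a function $x\mapsto\sigma(w\cdot x)$ on $\mathbb R^d$. Tasks $h_1,\dots,h_m:\mathbb R^d\to\{\pm1\}$ *share $k$ features* if $h_t=\operatorname{sign}(f_t)$ with all $f_t$ in the span of the same $k$ functions. We set $\operatorname{sign}(0)=-1$. The error of a real function $F$ on a task $h$ is $\mathbb P(\operatorname{sign}F(x)\ne h(x))$.

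In all our lower bounds the shared features are neurons and $x\sim N(0,I_d)$. Two halfspaces at angle $\theta$ then disagree with probability $\theta/\pi$, so Assumption 1 of [CLV22] holds.

A *single-task learner* receives a task and returns at most $k_0$ features whose span contains a function of error less than $\epsilon_{acc}\le\epsilon$. The algorithm Basic LLL calls this learner when its stored features do not suffice (Section 2). We refer to such a call as an *update*.

Suppose the single-task learner is run on all $m$ tasks. A task is *isolated* if every linear combination of the features returned for the other $m-1$ tasks has error greater than $\epsilon$ on it. An isolated task causes an update in every order of arrival.

### 1.2 Main Results

A packing argument gives a guarantee that is valid for all features.

> **Theorem 1 (Upper Bound).** Suppose the tasks share $k$ arbitrary features and $\epsilon_{acc}\le\epsilon/4$. For every input distribution and every single-task learner, Basic LLL makes at most $e(k+1)(8e/\epsilon)^k$ updates.

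An algorithm that merely memorizes its past hypotheses, and reuses one when it fits, satisfies the same bound. Our main result says that recombining frozen neurons improves on this by at most a constant factor in the exponent. A *proper* learner fits an intersection of $r$ halfspaces by an intersection of $r$ halfspaces and returns the corresponding neurons (Section 2.2).

> **Theorem 2 (Matching Lower Bound).** Let $k$ be sufficiently large, $d\ge k$, $\epsilon\le k^{-34}$ and $m\le\epsilon^{-k/1000}$. There is a distribution over intersections of halfspaces, all sharing the same $k$ neurons, such that $m$ independent tasks have the following property with probability $1-2^{-\Omega(k)}$. Whatever a proper learner returns on them, every task is isolated.

Thus Basic LLL learns all $m$ tasks from scratch. This excludes every bound of the form $f(k)\cdot\mathrm{poly}(1/\epsilon)$. The next theorem excludes $f(\epsilon)\cdot\mathrm{poly}(k)$.

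> **Theorem 3 (Constant Error).** Let $\epsilon$ be sufficiently small, $d\ge k\ge1/\epsilon$ and $m\le k^{\epsilon^{-1/21}}$. There is a distribution over intersections of two halfspaces, all sharing the same $k$ neurons, such that $m$ independent tasks have the following property with probability at least $0.99$. If a proper learner returns the two halfspaces of each task exactly, every task is isolated.

Our last result allows any single-task learner that returns neurons. It may be randomized, be computationally unbounded and know its task exactly. Its only limitation is that it does not see the other tasks.

> **Theorem 4 (General Single-Task Learners).** Let $d\ge4$, let $\epsilon$ be sufficiently small, and let $m\le c/(k_0\sqrt\epsilon\,\ln(1/\epsilon))$ for a small absolute constant $c>0$. There is a distribution over sequences of $m$ tasks sharing eight neurons such that, for every learner as above, at least $m/2$ tasks are isolated with probability at least $0.9$.

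**The gap in the earlier argument.** Lemma 1 of [CLV22] converts classification error into Euclidean distance between unit vectors in $\mathbb R^d$. The nonlinear extension needs the same conversion in the feature space, and Assumption 1 does not supply it. For ReLU features it is false: $\sigma(x_1)-\sigma(-x_1)$ and $\sigma(x_1)-2\sigma(-x_1)$ have the same sign but are not proportional. Our theorems show that a different proof cannot close this gap.

**Proof techniques.** We must handle classification error with arbitrary output weights. Small correlation between the stored features and the target is not enough, because a combination can be enormous on the few points it misclassifies. We use a random test supported on few points. If they are all classified correctly, a certain signed sum of the network's values is negative. The weights of the sum cancel the smooth part of every stored neuron. The remaining contributions of different tasks have nearly the low moments of independent centered variables, although exponentially many of them live in only $O(k)$ dimensions. The sum is therefore nonnegative with noticeable probability.

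### 1.3 Related work

The closest works are [BBV15, CLV22], whose algorithm we analyze. The lower bound in [CLV22] concerns the number of samples for linear features, and it lets an adversary choose the errors of the single-task learner. Theorem 2 holds for every choice of errors, including none. We know of no earlier superpolynomial lower bound on the number of updates for this algorithm.

| Shared features | Single-task learner | Updates | Source |
|---|---|---|---|
| Linear | any, $\epsilon_{acc}\approx\epsilon^2/k$ | at most $k$ | [BBV15] |
| Linear | any, $\epsilon_{acc}\approx\epsilon/\sqrt k$ | $O(k\log(\log(k)/\epsilon))$ | [CLV22] |
| ReLU, $\epsilon\le k^{-34}$ | any proper, $\epsilon_{acc}\le\epsilon/4$ | $(1/\epsilon)^{\Theta(k)}$ | Theorems 1, 2 |
| ReLU, $\epsilon\ge1/k$ | exact proper | at least $k^{(1/\epsilon)^{\Omega(1)}}$ | Theorem 3 |
| ReLU, $k=k_0=8$ | any | $\tilde\Omega(\epsilon^{-1/2})$ | Theorem 4 |

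Other obstacles to lifelong learning are known. Peng and Risteski [PR22] rule out proper continual learning for a class of nonlinear features, in a model where the network cannot grow. Chen, Papadimitriou and Peng [CPP22] prove memory lower bounds. Xu and Tewari [XT21] show that nonlinear output layers can require many source tasks. Collins et al. [CHS+24] show that pretraining on one task can miss shared features. On the positive side, Wang, Zhang and Vinayak [WZV26] handle general representations by retraining jointly on stored data. Our bounds do not apply to their algorithm.

Lower bounds for random or fixed features [YS19, KMS20] are similar in spirit. Those for approximating a ReLU neuron use square loss, and the features are chosen without any view of the target. Here the loss is classification error, and the features are fitted to tasks that share the target's hidden layer.

Several of our tools are borrowed. Signed measures that annihilate polynomials are the standard certificates in the study of threshold functions begun in [MP69]. Combining vanishing moments with well-separated directions is familiar from statistical query lower bounds [DKS17]. Lemma 1 is the fourth moment method [Ber97]. Theorem 4 exploits the scarcity of linear pieces in a small network, as in [Tel16].

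**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\phi$ for the standard Gaussian density and note that $\phi(1)>1/5$. Unmarked norms are Euclidean, and $e(\varphi)=(\cos\varphi,\sin\varphi)$.

## 2 Algorithms

### 2.1 Basic Lifelong Learning and Refinement

Basic LLL [CLV22, Algorithm 1] starts with no features and treats each task as follows.

1. Look for a linear combination of the stored features with error at most $\epsilon$. If one is found, use it.
2. Otherwise, call the single-task learner and store the features it returns.

For Theorem 1 we assume that Step 1 succeeds whenever a combination of error at most $\epsilon/2$ exists. The lower bounds hold even if Step 1 finds the best combination.

The variant LLL-RR of [CLV22] works with a subspace of minimum dimension that is close to all stored features, in a Hilbert space norm. Projecting such a subspace onto the span of the stored features increases neither its dimension nor its distance to any of them. Hence some optimal refinement lies inside that span. With this choice, every isolated task forces an update of LLL-RR as well.

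### 2.2 Proper Single-Task Learners

Given an intersection of $r$ homogeneous halfspaces, a proper learner finds nonzero vectors $\hat w_1,\dots,\hat w_r$ such that $\hat K=\{x:\hat w_j\cdot x<0\text{ for all }j\}$ has error less than $\epsilon_{acc}$. It returns the $2r$ neurons $\sigma(\pm\hat w_j\cdot x)$. This is a valid single-task learner, because the sign of
$$\sum_j\big[\tau\,\sigma(-\hat w_j\cdot x)-\sigma(\hat w_j\cdot x)\big]$$
converges almost everywhere, as $\tau\downarrow0$, to the labeling by $\hat K$. Our constructions have $2r\le k$, in line with the requirement $k_0\le k$ of [CLV22].

## 3 Theoretical Guarantees

*Proof of Theorem 1.* Suppose tasks $s<t$ both cause updates. When task $t$ arrives, the stored span contains a function with error less than $\epsilon/4$ on $h_s$. That function has error greater than $\epsilon/2$ on $h_t$. Hence $\mathbb P(h_s\ne h_t)>\epsilon/4$.

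The signs of a $k$-dimensional function space form a class of VC dimension at most $k$. By Haussler's theorem [Hau95], under any distribution, a subset of such a class with pairwise disagreement at least $\eta$ has at most $e(k+1)(2e/\eta)^k$ members. Take $\eta=\epsilon/4$. ∎

## 4 A Lower Bound for Proper Single-Task Learners

Let $r$ be the largest even integer at most $k/3$. Write $x=(p,y)$ with $p\in\mathbb R^2$ and $y\in\mathbb R^{d-2}$. For $j\in\mathbb Z_r$ let $\nu_j=e(2\pi j/r)$, and put $N(p)=\max_j\nu_j\cdot p$. For a unit vector $u$ supported on the first $r$ coordinates of $y$, define
$$h_u(p,y)=\operatorname{sign}\big(u\cdot y-N(p)\big).$$
The positive region is a cone over a regular $r$-gon, with facet normals $(\nu_j,-u)$. The tasks use independent uniformly random $u_1,\dots,u_m$.

These tasks share $3r\le k$ neurons. The cyclic sequence $(\nu_j\cdot p)_j$ rises once from $-N(p)$ to $N(p)$ and then falls, so
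$$N(p)=\tfrac12\sum_j\sigma\big((\nu_{j+1}-\nu_j)\cdot p\big).$$
The remaining $2r$ neurons give $y_i=\sigma(y_i)-\sigma(-y_i)$.

Throughout this section $\delta=\epsilon^{1/34}$. Since $k$ is large, $\delta$ is small, $r\le1/\delta$ and $m\le\delta^{-r/8}$.

**Proof idea and plan.** The shared neurons bend along the diameters of the polygon, while a proper learner's neurons bend along its sides (Lemma 3). A circle slightly larger than the incircle crosses the boundary $2r$ times. This gives a test that annihilates polynomials of degree below $r/2$ (Lemma 4). Applied to a neuron of another task, the test yields a rapidly oscillating function of $y$ with an exponentially small mean (Lemma 5). The neurons of one task cannot cancel each other's oscillations (Lemma 6).

We begin with two general facts.

**Lemma 1.** If $\mathbb ES^2\ge v>0$, $\mathbb ES^4\le M$ and $|\mathbb ES|\le\frac12\sqrt{v^3/M}$, then $\mathbb P(S>0)\ge v^2/(16M)$.

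*Proof.* Hölder's inequality gives $(\mathbb E|S|)^2\ge(\mathbb ES^2)^3/M$. Hence $\mathbb E\max(S,0)=(\mathbb E|S|+\mathbb ES)/2\ge\mathbb E|S|/4$. By Cauchy–Schwarz,
$$\mathbb P(S>0)\ge\frac{(\mathbb E|S|)^2}{16\,\mathbb ES^2}\ge\frac{(\mathbb ES^2)^2}{16M}.\qquad∎$$

**Lemma 2 (General Position).** Let $u_1,\dots,u_m$ be independent uniform unit vectors in $\mathbb R^n$, with $n\ge5$. With probability at least $1-m^5n\kappa^{n-4}$, each is at distance at least $\kappa$ from the span of any four or fewer of the others.

*Proof.* The squared distance from a uniform unit vector to a four-dimensional subspace has density $a(a+1)s^{a-1}(1-s)$ on $[0,1]$, where $a=(n-4)/2$. It is below $\kappa^2$ with probability at most $(a+1)\kappa^{2a}$. Take a union bound. ∎

**Lemma 3 (Facets Are Recovered).** Suppose a proper learner returns $r$ vectors with error at most $\epsilon$ on $h_u$. After reindexing them and multiplying each by a nonzero real number, $\|\hat w_j-(\nu_j,-u)\|\le\delta^{29}$ for all $j$.

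*Proof.* By symmetry it suffices to consider the facet $j=0$. Write $p=(x_1,x_2)$ and $z=u\cdot y$, and use the orthonormal coordinates
$$s=(x_1-z)/\sqrt2,\qquad s'=(x_1+z)/\sqrt2,\qquad x_2,$$
completed arbitrarily. Let $R=\{1\le s'\le2,\ |x_2|\le1/(2r)\}$ and let $\tau\le r^{-2}$.

On $R\cap\{|s|\le\tau\}$ we have $x_1\ge1/2$. For $j\ne0$ put $\mu=|\sin(\pi j/r)|\ge2/r$. On this set,
$$\nu_j\cdot p-z\le\sqrt2\,\tau-\mu^2+\mu/r\le\sqrt2\,\tau-2/r^2<0.$$
So $Q_-=R\cap\{-\tau<s<0\}$ is labeled positive, and $Q_+=R\cap\{0<s<\tau\}$ is labeled negative. Both have probability at least $c\tau/r$. Choose $\tau=Cr^2\epsilon$ so that this is at least $4r\epsilon$.

At least half of $Q_+$ lies outside $\hat K$. Therefore some returned vector $\hat w$, scaled to unit length, satisfies
$$\mathbb P(\hat w\cdot x\ge0\mid Q_+)\ge\frac1{2r},\qquad \mathbb P(\hat w\cdot x\ge0\mid Q_-)\le\frac1{4r}.$$
Write $\hat w\cdot x=s\cos\vartheta+\xi\sin\vartheta$, where $\vartheta\in[0,\pi]$ and $\xi$ is a unit linear form in the coordinates other than $s$. The reflection $s\mapsto-s$ exchanges $Q_+$ and $Q_-$, so
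$$\mathbb P(|\xi|\sin\vartheta\le\tau\mid R)\ge1/(4r).$$

Given $R$, the variable $\xi$ is a combination of three independent variables: $s'$, $x_2$ and a standard Gaussian. Each has density at most $Cr$, and one has a coefficient of size at least $1/\sqrt3$. Hence $\xi$ has density at most $Cr$, and $\sin\vartheta\le Cr^2\tau\le C\delta^{30}$.

The lines spanned by different facet normals make angles at least $c/r$. So the $r$ facets are matched with distinct returned vectors, and these exhaust the list. ∎

We now define the test for a target $h_u$. Call $(\rho,\theta,z)$ *admissible* if
$$\frac{\delta^2}2\le\rho\le\delta^2,\qquad\frac\pi{8r}\le\theta\le\frac\pi{4r},\qquad\rho\cos\Big(\frac\pi r-\theta\Big)<z<\rho\cos\theta.$$
Fix such a triple. Let
$$W(\varphi)=2+\frac1r\sum_{l=-r/2+1}^{r/2}\cos(l\varphi).$$
Then $1\le W\le3$, and $W(2\pi j/r)=2+\mathbf 1[j\equiv0\bmod r]$. For $i\in\mathbb Z_{2r}$ put
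$$p_i=\rho\,e(\theta+\pi i/r),\qquad\psi_i=(-1)^iW(\pi i/r),$$
and for a function $F$ define
$$S_F(y)=\frac1{24r\rho}\sum_i\psi_i\,F(p_i,y).$$

**Lemma 4 (Circle Test).**

(a) If $F(\cdot,y)$ is a polynomial of degree less than $r/2$, then $S_F(y)=0$.

(b) If $u\cdot y=z$ and $S_F(y)\ge0$, then $F$ misclassifies one of the points $(p_i,y)$.

*Proof.* (a) The product $W(\varphi)F(\rho e(\theta+\varphi),y)$ is a trigonometric polynomial of degree less than $r$. Its alternating sum over $2r$ equally spaced angles vanishes.

(b) For even $i$ we have $N(p_i)=\rho\cos\theta>z$, so a correct prediction means $F(p_i,y)\le0$. For odd $i$ we have $N(p_i)=\rho\cos(\pi/r-\theta)<z$, so it means $F(p_i,y)>0$. If all predictions are correct, then $S_F(y)<0$. ∎

For the neuron $F=\sigma(\nu\cdot p-\hat u\cdot y)$ we have $S_F(y)=q_\nu(\hat u\cdot y)$, where
$$q_\nu(\xi)=\frac1{24r\rho}\sum_i\psi_i\,\sigma(\nu\cdot p_i-\xi).$$

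**Lemma 5 (Small Mean).** Let $\|\nu\|\le2$. Then $|q_\nu|\le1$. If $\xi$ is Gaussian with any mean and standard deviation $s>0$, then $|\mathbb Eq_\nu(\xi)|\le(2\rho/s)^{r/2-1}$.

*Proof.* Every term vanishes for $\xi>2\rho$. For $\xi<-2\rho$ the sum vanishes by Lemma 4(a). In between there are $2r$ terms of size at most $12\rho$, so $|q_\nu|\le1$.

If $P$ is a polynomial of degree less than $r/2$, two integrations by parts give
$$\int q_\nu P''=\frac1{24r\rho}\sum_i\psi_iP(\nu\cdot p_i)=0.$$
Thus $q_\nu$ integrates to zero against all polynomials of degree less than $L=r/2-2$.

Let $g$ be the density of $\xi$, and let $Z$ be a standard Gaussian. Fourier inversion and $\mathbb E|Z|^L\le\sqrt{(2L-1)!!}\le L!$ give
$$\|g^{(L)}\|_\infty\le\frac{\mathbb E|Z|^L}{\sqrt{2\pi}\,s^{L+1}}\le\frac{L!}{2s^{L+1}}.$$
Subtracting from $g$ its Taylor polynomial of degree $L-1$ at zero, we get
$$\Big|\int q_\nu g\Big|\le\frac{4\rho\,(2\rho)^L}{2s^{L+1}}=(2\rho/s)^{L+1}.\qquad∎$$

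**Lemma 6 (No Cancellation).** Let $u'$ be a unit vector at distance at least $\delta$ from the line through $u$. Suppose $\|(\hat\nu_j,\hat u_j)-(\nu_j,u')\|\le\delta^{29}$ for all $j$. For every $\alpha\in\mathbb R^r$,
$$\mathbb E\Big[\Big(\sum_j\alpha_j\,q_{\hat\nu_j}(\hat u_j\cdot y)\Big)^2\ \Big|\ u\cdot y=z\Big]\ge2\delta^{11}\|\alpha\|^2.$$

*Proof.* First take $(\hat\nu_j,\hat u_j)=(\nu_j,u')$. The sum is then $Q(u'\cdot y)/(24r\rho)$, where
$$Q(\xi)=\sum_{l\in\mathbb Z_{2r}}\beta_l\,\sigma(\xi_l-\xi),\qquad\xi_l=\rho\cos(\theta+\pi l/r),\qquad\beta_l=\sum_j\alpha_j\psi_{l+2j}.$$
By the choice of $W$, we have $\beta_{-2j}=\alpha_j+2\sum_{j'}\alpha_{j'}$. The matrix $I+2\cdot\mathbf 1\mathbf 1^\top$ has all eigenvalues at least 1, so $\|\beta\|\ge\|\alpha\|$.

Folded into $[0,\pi]$, the angles $\theta+\pi l/r$ are at least $\pi/(4r)$ apart. For $0\le\varphi<\varphi'\le\pi$,
$$\cos\varphi-\cos\varphi'\ge2\sin^2\frac{\varphi'-\varphi}2\ge\frac{2(\varphi'-\varphi)^2}{\pi^2}.\tag{4.1}$$
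Hence the knots $\xi_l$ are at least $2\Delta$ apart, where $\Delta=\rho/(16r^2)$. On $[\xi_l-\Delta,\xi_l+\Delta]$, the function $Q$ is $\beta_l|\xi-\xi_l|/2$ plus an affine function. The integral of $Q^2$ over this interval is therefore at least $\beta_l^2\Delta^3/24$.

Given $u\cdot y=z$, the variable $u'\cdot y$ has mean in $[-\rho,\rho]$ and standard deviation in $[\delta,1]$. Since $3\rho\le\delta$, its density on $[-2\rho,2\rho]$ is at least $1/5$. So the conditional second moment is at least
$$\frac{\Delta^3\|\alpha\|^2}{120\,(24r\rho)^2}\ge c\rho r^{-8}\|\alpha\|^2\ge c\delta^{10}\|\alpha\|^2.$$

Finally, $\sigma$ is 1-Lipschitz, so perturbing the $j$-th neuron changes its test value by at most
$$\frac{\delta^{29}\rho+|(\hat u_j-u')\cdot y|}{4\rho}.$$
This has conditional $L_2$ norm at most $\delta^{27}$. The whole sum changes by at most $\sqrt r\,\delta^{27}\|\alpha\|$ in $L_2$, which proves the claim for small $\delta$. ∎

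*Proof of Theorem 2.* Apply Lemma 2 with $n=r$ and $\kappa=\delta$. It fails with probability at most $\delta^{3r/8-5}=2^{-\Omega(k)}$. Assume its conclusion. For at most five distinct tasks $t$, vectors $\hat u_t$ within $\delta^{29}$ of $u_t$, and real numbers $c_t$, we then have
$$\Big\|\sum_tc_t\hat u_t\Big\|\ge(\delta-5\delta^{29})\max_t|c_t|\ge\frac\delta2\max_t|c_t|.\tag{4.2}$$

Let $u$ be one of the $u_t$, and let $F$ be any combination of the features of the other tasks. By Lemma 3 and the identity $\sigma(-s)=\sigma(s)-s$,
$$F=(\text{linear function})+\sum_a\alpha_a\,\sigma(\hat\nu_a\cdot p-\hat u_a\cdot y).$$
Here $a=(t,j)$ ranges over the facets of the other tasks, and $(\hat\nu_a,\hat u_a)$ is within $\delta^{29}$ of $(\nu_j,u_t)$.

Fix an admissible triple and condition on $u\cdot y=z$. By Lemma 4(a),
$$S_F=\sum_a\alpha_aY_a,\qquad Y_a=q_{\hat\nu_a}(\hat u_a\cdot y)\in[-1,1].$$
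We claim that
$$\mathbb P(S_F\ge0\mid u\cdot y=z)\ge\delta^{24}/400.\tag{4.3}$$
This is trivial if $\alpha=0$, so assume $\|\alpha\|=1$.

Call a tuple of at most four indices *good* if one of its vectors $\hat u_a$ is at distance at least $\delta/12$ from the span of $u$ and the vectors in the other positions. Condition also on the linear forms in those other positions. Then $\hat u_a\cdot y$ remains Gaussian with standard deviation at least $\delta/12$. By Lemma 5, the product of the $Y_a$ over a good tuple has expectation at most
$$\lambda=(24\delta)^{r/2-1}$$
in absolute value. For large $k$ we have $\lambda\|\alpha\|_1^4\le\lambda(mr)^2\le\delta^{r/8}$.

By (4.2), every tuple of indices from distinct tasks is good. Together with Lemma 6, this gives
$$|\mathbb ES_F|\le\delta^{r/8},\qquad\mathbb ES_F^2\ge2\delta^{11}-\delta^{r/8}\ge\delta^{11}.$$

For the fourth moment, good quadruples contribute at most 1. To bound the rest, observe that at most four tasks can have a vector $\hat u_a$ within $\delta/12$ of a given subspace of dimension at most four. Indeed, five such vectors would have linearly dependent projections, contradicting (4.2) because $5/12<1/2$. So any three entries of a bad quadruple leave at most $4r$ choices for the fourth.

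A bad quadruple has two entries from the same task, and there are six choices for their positions. The sum of $|\alpha_a\alpha_{a'}|$ over ordered pairs from the same task is at most $r$. Once this pair is fixed, the possible values of the other two entries form a bipartite graph with degrees at most $4r$. The sum of $|\alpha_b\alpha_{b'}|\le(\alpha_b^2+\alpha_{b'}^2)/2$ over its edges is at most $4r$. Thus
$$\mathbb ES_F^4\le24r^2+1\le25\delta^{-2}.$$
Lemma 1 now gives (4.3).

It remains to integrate. As $\theta$ varies, the $2r$ points $p_i$ sweep disjoint arcs. Using polar coordinates for $p$, and then Lemma 4(b), the error of $F$ is at least
$$\iiint_{\text{admissible}}\frac{\rho e^{-\rho^2/2}}{2\pi}\,\phi(z)\,\mathbb P(S_F\ge0\mid u\cdot y=z)\,dz\,d\theta\,d\rho.$$
By (4.1), the range of $z$ has length at least $\rho/(2r^2)$. The integral is therefore at least $c\,\delta^6r^{-3}\delta^{24}\ge c\,\delta^{33}>\epsilon$. ∎

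By Lemma 4(a), the theorem remains true if all polynomials of degree less than $r/2$ are added to the stored features.

## 5 A Lower Bound at Constant Error

Let $n=\lfloor(k-3)/2\rfloor$ and write $x=(x_1,x_2,y)$. For a uniform unit vector $u$ supported on the first $n$ coordinates of $y$, let
$$h_u(x)=\operatorname{sign}\big(u\cdot y-\max(x_1,x_2)\big).$$
Since $\max(x_1,x_2)=\sigma(x_1)-\sigma(-x_1)+\sigma(x_2-x_1)$, these tasks share $2n+3\le k$ neurons. An exact proper learner returns $\sigma(\pm(x_i-u\cdot y))$ for $i=1,2$.

Set $D=\lfloor c_1\epsilon^{-1/20}\rfloor$ for a small constant $c_1$, and put $J=20000D^4$ and $\tau=1/J$. Define the intervals $I_0=[\tau,2\tau]$ and $I_i=[-i\tau,-(i-1)\tau]$ for $1\le i\le J$.

**Proof idea.** For fixed $y$, a combination of stored features has the form $A(x_1)+B(x_2)$. To describe a quadrant, such a sum must change abruptly at the corner. We detect this by extrapolating across the corner. The extrapolation is chosen to annihilate the first $D$ Hermite components of every stored neuron.

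**Lemma 7 (Extrapolation).** For any points $a_i\in I_i$, $0\le i\le J$, there are $\ell_1,\dots,\ell_J$ with $\sum_i|\ell_i|\le2$ such that
$$G(a_0)=\sum_{i\ge1}\ell_i\,G(a_i)$$
whenever $G''=\phi P$ for a polynomial $P$ of degree less than $D$. This includes all affine $G$, so $\sum_i\ell_i=1$.

*Proof.* Take supremum norms on $[-1,2\tau]$. Markov's polynomial inequality gives $\|P'\|_\infty\le2D^2\|P\|_\infty$. So on some subinterval of length $1/(4D^2)$, the polynomial $P$ has constant sign and $|P|\ge\|P\|_\infty/2$. There $|G''|\ge\|G''\|_\infty/4$, because $\phi(1)\ge\phi(0)/2$.

A second difference with step $1/(8D^2)$ on that subinterval yields $\|G''\|_\infty\le1024D^4\|G\|_\infty$. Hence
$$\|G'\|_\infty\le2\|G\|_\infty+2\|G''\|_\infty\le2050D^4\|G\|_\infty.$$
Every point of $[-1,2\tau]$ is within $3\tau$ of one of $a_1,\dots,a_J$, and $3\tau\cdot2050D^4\le1/2$. Therefore $|G(a_0)|\le\|G\|_\infty\le2\max_{i\ge1}|G(a_i)|$. The Hahn–Banach theorem gives the $\ell_i$. ∎

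*Proof of Theorem 3.* For small $\epsilon$, the integer $D$ is large, $D\le n^{1/20}$ and $m\le n^{D/10}$. Apply Lemma 2 with $\kappa^2=1-n^{-1/2}$. With probability at least $1-n^{D/2+1}e^{-\sqrt n/3}\ge0.99$, the projection of each $u_t$ onto the span of at most four others has length at most $n^{-1/4}$. Assume this holds.

Fix a target $u$ among the $u_t$ and a combination of the other tasks' features,
$$F=(\text{linear function})+\sum_t\big[\alpha_t\sigma(x_1-u_t\cdot y)+\beta_t\sigma(x_2-u_t\cdot y)\big].$$
For fixed $y$ write $F=A(x_1)+B(x_2)$. Choose $a_i$ in the first quarter of $I_i$ and $b_i$ in its third quarter. Let $\ell_i$ and $\ell_i'$ be the corresponding coefficients from Lemma 7, and put
$$S=A(a_0)-\sum_{i\ge1}\ell_iA(a_i)+B(b_0)-\sum_{i\ge1}\ell_i'B(b_i).$$

Let $E$ be the event $0<u\cdot y<\tau$, so that $\mathbb P(E)\ge\tau/5$. On $E$, the point $(a_i,b_j,y)$ is labeled positive exactly when $i,j\ge1$. Let $A_{\min},A_{\max},B_{\min},B_{\max}$ be the extreme values over indices at least 1. If all these points are classified correctly, then
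$$A(a_0)\le-B_{\max},\qquad B(b_0)\le-A_{\max},\qquad A_{\min}+B_{\min}>0.$$
The negative $\ell_i$ have total size at most $1/2$, so $\sum_i\ell_iA(a_i)\ge\frac32A_{\min}-\frac12A_{\max}$. The same holds for $B$. Correct classification thus implies
$$S\le-\tfrac12(A_{\max}+B_{\max})-\tfrac32(A_{\min}+B_{\min})<0.\tag{5.1}$$

The linear part of $F$ contributes nothing to $S$. Hence $S=\sum_tq_t(u_t\cdot y)$, where
$$q_t(\xi)=\alpha_t\Big[\sigma(a_0-\xi)-\sum_i\ell_i\sigma(a_i-\xi)\Big]+\beta_t\Big[\sigma(b_0-\xi)-\sum_i\ell'_i\sigma(b_i-\xi)\Big].$$
Each $q_t$ is piecewise linear, vanishes outside $[-1,1]$, and has knots at least $\tau/4$ apart. Integrating over a linear piece next to a maximum of $|q_t|$ gives $\int q_t^2\ge\tau\|q_t\|_\infty^2/16$. Given $E$, the density of $u_t\cdot y$ on $[-1,1]$ is at least $c$. Therefore
$$\mathbb E[q_t(u_t\cdot y)^2\mid E]\ge c\tau\|q_t\|_\infty^2.$$

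Two integrations by parts and Lemma 7 show that $\int q_tP\phi=0$ whenever $\deg P<D$. Conditioning on the projection of $y$ to a subspace multiplies the $L_2$ norm of the $j$-th Hermite component of $q_t(u_t\cdot y)$ by $\varrho^j$, where $\varrho$ is the length of the projection of $u_t$. Let $H$ be a function of at most three of the other forms $u_s\cdot y$, with $|H|\le1$. Conditioning on these forms and on $u\cdot y$ gives
$$\big|\mathbb E[q_t(u_t\cdot y)H\mid E]\big|\le\lambda\|q_t\|_\infty,\qquad\lambda=5n^{-D/4}/\tau.$$
For large $D$ we have $\lambda m^2\le5n^{-D/20}/\tau\le\tau^2$.

If all $q_t$ vanish, then $S=0$. Otherwise scale $F$ so that $\sum_t\|q_t\|_\infty^2=1$. Expand the moments of $S$, and apply the last bound to every term in which some task occurs exactly once. Conditionally on $E$,
$$|\mathbb ES|\le\tau^2,\qquad\mathbb ES^2\ge c\tau-\tau^2,\qquad\mathbb ES^4\le3+\tau^2.$$
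In both cases $\mathbb P(S\ge0\mid E)\ge c\tau^2$, using Lemma 1 in the second. By (5.1), some test point is misclassified with at least this conditional probability.

Finally, average over independent uniform choices of the $a_i$ and $b_j$. The pairs $(a_i,b_j)$ are uniform in disjoint squares of area $\tau^2/16$, on which the Gaussian density is at least $1/25$. So the error of $F$ is at least
$$c\tau^2\cdot\mathbb P(E)\cdot\tau^2\ge c\tau^5\ge cD^{-20}.$$
This exceeds $\epsilon$ when $c_1$ is small enough. ∎

**Corollary 1.** For all sufficiently large $k$, all sufficiently small $\epsilon$ and all $d\ge k$, Basic LLL with an exact proper learner can be forced to make $\min\{\epsilon^{-ck},\,k^{\epsilon^{-c}}\}$ updates on tasks sharing $k$ neurons.

*Proof.* Theorems 2 and 3 cover $k\le\epsilon^{-1/34}$ and $k\ge1/\epsilon$. In between, use Theorem 2 with $k'=\lfloor\epsilon^{-1/34}\rfloor$ neurons, and note that $\epsilon^{-k'/1000}\ge k^{k'/1000}$. ∎

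## 6 A Lower Bound for General Single-Task Learners

A learner tailored to the preceding examples could recover the shared neurons by subtracting facet normals. We now give tasks that do not individually determine the shared neuron.

**Proof idea.** A quadrant can be written with a single bend in a continuum of ways, and the quadrant does not reveal which of them the other tasks use. A stored neuron is therefore unlikely to bend near the corner of a new task. If none does, the network is affine near that corner and must make errors there.

*Proof of Theorem 4.* Identify $\mathbb R^4$ with the first four coordinates. Draw a uniform unit vector $w\in\mathbb R^4$. Independently for each task, draw a uniform unit vector $v\in\mathbb R^4\cap w^\perp$ and a uniform angle $\varphi\in(0,\pi/2)$. Put
$$a=w\cos\varphi+v\sin\varphi,\qquad b=-w\sin\varphi+v\cos\varphi.$$
The task is positive on the quadrant $\{a\cdot x>0,\ b\cdot x>0\}$. Since $w=a\cos\varphi-b\sin\varphi$, it is the sign of
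$$\min\big((a\cdot x)\cos\varphi,\ (b\cdot x)\sin\varphi\big)=(a\cdot x)\cos\varphi-\sigma(w\cdot x).$$
So all tasks share the eight neurons $\sigma(\pm w_i\cdot x)$, where $w_1=w,w_2,w_3,w_4$ is a basis of $\mathbb R^4$. For every fixed $\varphi$, the pair $(a,b)$ is a uniform orthonormal frame. Hence a single task is independent of its own angle $\varphi$.

Fix a target task and set $\rho=20\sqrt\epsilon$. Decompose $x=p+y+y'$, where $p$ lies in the target's plane $\operatorname{span}(w,v)$, $y$ lies in the orthogonal complement of that plane in $\mathbb R^4$, and $y'\perp\mathbb R^4$. Call $(y,y')$ *clear* if every neuron returned for another task is affine in $p$ on the disc $\|p\|\le\rho$.

Consider one such neuron $\sigma(\omega\cdot x)$, and let $\omega'$ be the component of $\omega$ in $\mathbb R^4$. If $\omega'=0$, the neuron is constant on the disc. Otherwise scale it so that $\|\omega'\|=1$. It is then affine on the disc unless
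$$|\omega'\cdot y+\omega\cdot y'|\le\rho.\tag{6.1}$$

Let $\eta$ be the distance from $\omega'$ to the line through $w$. Condition on $w$, $\omega$ and $y'$, leaving the target's $v$ random. Then $y$ is rotation invariant in the three-dimensional space $\mathbb R^4\cap w^\perp$, and its length is that of a standard Gaussian in the plane. Given $\|y\|$, the variable $\omega'\cdot y$ is uniform on $[-\eta\|y\|,\eta\|y\|]$. Since $\mathbb E\|y\|^{-1}=\sqrt{\pi/2}$, event (6.1) has probability at most $\min(1,2\rho/\eta)$.

Next condition on the task that produced $\omega$ and on the learner's coins. The angle $\varphi$ of that task is still uniform. Moreover $\omega'\cdot w=\mu\cos(\varphi-\varphi_0)$ for some fixed $\mu\in[0,1]$ and $\varphi_0$, so $\eta\ge|\sin(\varphi-\varphi_0)|$. Altogether, (6.1) has probability at most
$$\frac4\pi\int_0^{\pi/2}\min\Big(1,\frac{\pi\rho}s\Big)ds\le8\rho\ln(1/\rho).$$
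There are at most $mk_0$ neurons, and $8mk_0\rho\ln(1/\rho)\le1/40$ by the bound on $m$. By Markov's inequality, with probability at least $19/20$ over the tasks and coins, the clear pairs have Gaussian measure at least $1/2$.

For a clear pair, every combination $F$ of these neurons is affine on the disc. Use the target's frame $(a,b)$ as coordinates. For $p\in(0,\rho/4)^2$, the point $p$ is labeled positive, while the two points $p\pm(\rho/2,-\rho/2)$ are labeled negative. All three lie in the disc, so $F$ misclassifies one of them.

These points sweep three disjoint squares, so the misclassified area is at least $\rho^2/16$. The Gaussian density on the disc is at least $1/11$. Hence $F$ has error at least $\rho^2/352>\epsilon$.

Each task is thus isolated with probability at least $19/20$. Markov's inequality, applied to the number of tasks that are not isolated, completes the proof. ∎

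## 7 Discussion

With linear features, solving a task accurately forces the learner close to the shared representation. With ReLU features, exponentially many perfectly solved tasks can leave a span that does not solve the next one. Greater accuracy, random task order and refinement inside the span do not prevent this.

Our bounds concern algorithms that use stored features through their linear span. They do not cover algorithms that build new neurons from the weights of several tasks, or that retrain on several tasks together, as in [WZV26] or the replay-based heuristic of [CLV22]. Theorem 4 shows that some such use of earlier tasks is necessary if the number of stored neurons is to be polylogarithmic in $1/\epsilon$.

Two questions remain open. First, our exponential bound is for proper learners, while for arbitrary single-task learners we prove only $\tilde\Omega(\epsilon^{-1/2})$. Does some specially designed single-task learner achieve $\mathrm{poly}(k/\epsilon)$ stored neurons? Second, we have not optimized the constants $34$, $1000$ and $21$. What is the correct constant in the exponent of $(1/\epsilon)^{\Theta(k)}$?

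## References

[BBV15] M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT 2015. arXiv:1411.1490.

[Ber97] B. Berger. The fourth moment method. *SIAM Journal on Computing* 26(4), 1997.

[CHS+24] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML 2024. arXiv:2307.06887.

[CLV22] X. Cao, W. Liu and S. Vempala. Provable lifelong learning of representations. AISTATS 2022. arXiv:2110.14098. Theorem and lemma numbers refer to the arXiv version.

[CPP22] X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. FOCS 2022. arXiv:2204.10830.

[DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69(2), 1995.

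[KMS20] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT 2020.

[MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[PR22] B. Peng and A. Risteski. Continual learning: a feature extraction formalization, an efficient algorithm, and fundamental obstructions. NeurIPS 2022. arXiv:2203.14383.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[WZV26] Z. Wang, C. Zhang and R. K. Vinayak. Bridging lifelong and multi-task representation learning: an algorithm and a complexity measure. ALT 2026. arXiv:2511.01847.

[XT21] Z. Xu and A. Tewari. Representation learning beyond linear prediction functions. NeurIPS 2021. arXiv:2105.14989.

[YS19] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS 2019. arXiv:1904.00687.
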